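# Learning Tensor Network States of Unknown Geometry using Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $n$-qubit pure state from copies. The state is promised to be a matrix product state or tree tensor network of constant bond dimension, but the ordering or tree is hidden. Efficient tomography methods take this geometry as input, and searching over geometries takes exponential time. We show that every such state can be learned to error $\epsilon$ in time $\exp((\log n)^{O(1)})\,\mathrm{poly}(1/\epsilon)$, with no genericity or gap assumption. The method has a parallel in active learning with symmetric submodular functions, where a few labeled points control every low complexity labeling consistent with them. We prove a bound of the same form for approximate Schmidt rank, and use submodularity of entropy to show that polylogarithmically many labels suffice. We also show that an ordering of low entropy is not enough for learning.

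## 1 BACKGROUND

Suppose a source emits copies of an unknown state $\psi$ on a set of qubits $V=[n]$. Write $H_A$ for the Hilbert space of $A\subseteq V$. For a vector $\phi$ and a subspace $Z\subseteq H_A$ with projector $\Pi_Z$, let $d(\phi,Z)\triangleq\|\phi-(\Pi_Z\otimes I)\phi\|$. Define

$$e_s(\phi;A)\triangleq\min_{Z\subseteq H_A:\ \dim Z\le s}d(\phi,Z)=\Big(\sum_{i>s}\sigma_i(\phi;A)^2\Big)^{1/2}$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the Schmidt coefficients across $A$. We omit $\phi$ when it is $\psi$. The quantity $e_s$ is 1-Lipschitz in $\phi$, and a contraction acting on one side of the cut cannot increase it.

The state $\psi$ is a *matrix product state* (MPS) of bond dimension $D$ if $e_D(A)=0$ for every prefix $A$ of some ordering of $V$. It is a *tree tensor network* if this holds for the cut given by each edge of some tree with leaves $V$ and degree at most 3.

When the ordering is given, an MPS can be learned in polynomial time (Cramer et al., 2010). Later work gives agnostic learners (Bakshi et al., 2025), proper learners for paths and trees (Cedillo Vayson de Pradenne and Cotler, 2026), and learners for more general graphs (Caro et al., 2026). All of these are told the geometry.

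Less is known when the geometry is hidden. Bouland et al. (2025) efficiently find a hidden cut of Schmidt rank one. Cohen (2026) studies the number of copies needed to learn a tree topology. In the classical analogue, finding an optimal ordering for an algebraic branching program is NP-hard and can be done in time $2^{O(n)}$ by a search over subsets (Bhargava et al., 2024). To our knowledge it has been open whether states of constant bond dimension and unknown geometry can be learned in subexponential time.

There are two obstacles. First, low rank sets cannot be enumerated, since in a GHZ state all $2^n$ sets have rank at most 2. Second, copies reveal ranks only approximately, so errors can multiply along a long sequence of decisions. Algorithms for decomposing integer valued symmetric submodular functions (Korhonen and Oum, 2026) do not remove these obstacles. Entanglement entropy is symmetric and submodular, but it is real valued and does not control the bond dimension (Section 5).

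Our error bound resembles a bound from active learning.

**Theorem 1** (Guillory and Bilmes (2011))**.** *Let $\Gamma$ be symmetric, submodular and non-negative, and let $\Psi(L)=\min_{\emptyset\ne T\subseteq V\setminus L}\Gamma(T)/|T|$. If $A\cap L=P\cap L$, then*
$$|A\triangle P|\le(\Gamma(A)+\Gamma(P))/\Psi(L).$$

Thus a good labeled set $L$ makes all simple labelings consistent with it nearly interchangeable. The function $\Psi$ is not submodular, and Guillory and Bilmes choose $L$ greedily through a submodular surrogate.

Our argument has a similar outline, with cuts of a quantum state as the labelings. Section 2 gives the error bound, and Section 3 finds small labeled sets with entropy as the surrogate. Section 4 uses both to shrink any family of low rank sets to quasi-polynomial size, which yields our main result.

**Theorem 2.** *For every $D$ there are a constant $C$ and a quantum algorithm with the following guarantee. Let $\psi$ be an MPS or tree tensor network of bond dimension $D$, with unknown ordering or tree. Given copies of $\psi$ and $\epsilon\in(0,1)$, the algorithm runs in time $O(\exp((\log n)^C)\,\epsilon^{-C})$. With probability at least $2/3$ it outputs an ordering of $V$ and a unit MPS $\hat\psi$ in that ordering with $|\langle\hat\psi,\psi\rangle|^2\ge1-\epsilon^2$.*

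The learner is improper, since $\hat\psi$ may have quasi-polynomial bond dimension.

Throughout, $D\ge2$, $r=D^3$, and implicit constants depend only on $r$. We assume $n$ is large, as full tomography handles bounded $n$. We write $\mathrm{qp}(n)$ for a bound of the form $\exp((\log n)^{O(1)})$. Such bounds never depend on the accuracy parameters.

## 2 ERROR BOUND FOR SCHMIDT RANK

In this section vectors may also involve a reference system $O$. We begin with a crude bound, for which $O$ can be treated as one more site. It is an approximate version of a rank inequality of Cadney et al. (2014).

**Lemma 1.** *If $\|\phi\|=1$ and $e_R(\phi;A),e_R(\phi;B)\le\theta\le1/4$, then $e_{R'}(\phi;A\cap B)\le4\theta$ for $R'=\lceil12R^3\ln(1/\theta)\rceil$.*

*Proof.* Let $\phi_1=\sum_{a\le R}x_a\,u_a\otimes u'_a$ and $\phi_2=\sum_{b\le R}y_b\,v_b\otimes v'_b$ be the truncated Schmidt decompositions across $A$ and $B$. Write $e_t,\sigma_t$ for the values across $A\cap B$. Let $\Pi$ project onto the complement of the first $t$ Schmidt vectors on $A\cap B$.

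Each of $u_a,u'_a,v_b,v'_b$ lives on two of the four regions determined by $A$ and $B$. View it as a matrix of unit Frobenius norm. The reduced state on $A\cap B$ dominates both $\sum_a x_a^2u_au_a^\dagger$ and $\sum_b y_b^2v_bv_b^\dagger$. Hence
$$x_a\|\Pi u_a\|_{\rm op}\le\sigma_{t+1},\qquad \sum_b y_b^2\|\Pi v_b\|_F^2\le e_t^2.$$
The number $\langle u_a\otimes u'_a,\Pi(v_b\otimes v'_b)\rangle$ is the trace of a product of four matrices, and has modulus at most $\|\Pi u_a\|_{\rm op}\|\Pi v_b\|_F$. Summing gives $|\langle\phi_1,\Pi\phi_2\rangle|\le R^{3/2}\sigma_{t+1}e_t$.

Both $\Pi\phi_1$ and $\Pi\phi_2$ are within $\theta$ of $\Pi\phi$. If $e_t>4\theta$, their inner product therefore has modulus at least $e_t^2-2\theta e_t-\theta^2\ge7e_t^2/16$. Then $\sigma_{t+1}^2\ge e_t^2/(6R^3)$, so $e_{t+1}^2\le(1-1/(6R^3))e_t^2$. This cannot continue for $R'$ steps with $e_t>4\theta$. $\square$

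Iterating, and using symmetry under complements, gives the following.

**Corollary 1.** *Let $\|\phi\|=1$ and $\theta\le1/4$. Let $F$ be a Boolean formula of depth $\ell$ in sets with $e_r(\phi;\cdot)\le\theta$. Then $e_R(\phi;F)\le4^\ell\theta$ for $R=(r+\lceil13\ln(1/\theta)\rceil)^{4^\ell}$.*

We need a condition under which a union does not increase the rank at all. For a subspace $W\subseteq H_A$ and sets $L,C\subseteq A$, define

$$\mu_W(C)\triangleq\min_{\substack{K\subseteq W,\ Z\subseteq H_C\\ \dim Z<\dim K}}\ \max_{w\in K,\ \|w\|=1}d(w,Z),\qquad \Psi_W(L)\triangleq\min_{L\subseteq C\subseteq A}\mu_W(C).$$

Set $\mu_W=1$ if $W=0$. When $\Psi_W(L)$ is large, discarding unlabeled qubits cannot reduce the rank of any subspace of $W$. The next lemma is our counterpart of Theorem 1. Its use of determinants follows Gurvits (2004).

**Lemma 2.** *Let $W\subseteq H_A$ have dimension at most $r$, and let $\mu_W(P\cap A)\ge\gamma>0$. For every vector $\phi$ and every $s\le r$,*
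$$e_s(\phi;P\cup A)\le(2/\gamma)^{O(1)}\big(e_s(\phi;P)+d(\phi,W)\big).$$
*In particular, this holds if $P$ contains a set $L$ with $\Psi_W(L)\ge\gamma$.*

*Proof.* Put $C=P\cap A$, $E=P\setminus A$ and $m=\dim W$. The case $m=0$ is trivial. For an operator $M$ on $H_C$, let $\mathcal E(M)$ be the compression of $M\otimes I$ to $W$. The map $\mathcal E$ is unital and completely positive.

Suppose $0\prec M\preceq I$ has eigenvalues $t_1\le t_2\le\cdots$. Then $M\succeq t_i(I-\Pi_Z)$ for some $Z$ of dimension $i-1$. By the min-max principle, the $i$th smallest eigenvalue of $\mathcal E(M)$ is at least $\gamma^2t_i$. So $\det\mathcal E(M)\ge\gamma^{2m}\det M$.

Now let $0\prec M\preceq I$ act on $H_C\otimes\mathbb C^q$. Its determinant is the product of the determinants of its successive block Schur complements $M_1,\dots,M_q$. Here $M_k$ is the largest operator for which the leading $k\times k$ block submatrix dominates $0\oplus M_k$. By complete positivity, the $k$th Schur complement of $(\mathcal E\otimes\mathrm{id})(M)$ dominates $\mathcal E(M_k)$. Therefore
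$$\det(\mathcal E\otimes\mathrm{id})(M)\ge\gamma^{2mq}\det M.\tag{1}$$

Let $Z\subseteq H_P$ attain $e_s(\phi;P)$, and set $t=2^{-r-2}\gamma^{2r^2(r+1)}$. We claim that the compression of $I-\Pi_Z\otimes I$ to $W\otimes H_E$ has at most $s$ eigenvalues below $t$.

Otherwise, some subspace $K\subseteq W\otimes H_E$ of dimension $s+1$ has $d(w,Z)^2\le t$ for all unit $w\in K$. It lies in $W\otimes E'$ for a subspace $E'\subseteq H_E$ of dimension $q\le m(s+1)$. Replace $Z$ by its projection onto $H_C\otimes E'$, which does not increase these distances. Applying (1) to $M=I-(1-t)\Pi_Z$ gives $(2t)^{s+1}\ge\gamma^{2mq}t^s$, contrary to the choice of $t$.

Let $Z'$ be spanned by the eigenvectors with eigenvalue below $t$, and let $\phi'=\Pi_W\phi$. Then $d(\phi',Z')\le t^{-1/2}d(\phi',Z)$. The result follows since $\|\phi-\phi'\|=d(\phi,W)$. $\square$

Applying Lemma 2 to $n$ sets in turn would lose an exponential factor. An induction on the rank avoids this.

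**Theorem 3.** *Let $W_j\subseteq H_{A_j}$ be subspaces of dimension at most $r$, and suppose $P$ contains sets $L_j$ with $\Psi_{W_j}(L_j)\ge\gamma$. Let $s\le r$. If $e_s(\phi;P)\le\theta$ and $d(\phi,W_j)\le\theta$ for all $j$, then*
$$e_s\Big(\phi;P\cup\bigcup_jA_j\Big)\le\kappa_s\theta,\qquad\text{where }\ \log\kappa_s\le\log(2/\gamma)\cdot O(\log n)^s.$$

*Proof.* We induct on $s$, taking $\kappa_s$ nondecreasing. Since $e_0(\phi;\cdot)=\|\phi\|$, we can take $\kappa_0=1$. Let $s\ge1$, $\kappa=\kappa_{s-1}$ and $\theta>0$.

Let $U$ be the union of $P$ with any of the $A_j$. Among the first $s$ Schmidt vectors of $\phi$ on $U$, keep those with coefficient at least $2\kappa\theta$, and let $W_U$ be their span. Then
$$d(\phi,W_U)\le e_s(\phi;U)+2\sqrt r\,\kappa\theta.$$

We claim $\Psi_{W_U}(P)\ge1/(2\sqrt r\kappa)$. Suppose $C,K,Z$ violate this, and let $w_1,\dots,w_t$ be an orthonormal basis of $K$. There is an operator $g$ acting outside $U$, of norm at most $1/(2\kappa\theta)$, such that $g\phi=\sum_iw_i\otimes f_i$ with the $f_i$ orthonormal. Every $A_j\subseteq U$ has $d(g\phi,W_j)\le1/(2\kappa)$. Also $e_{t-1}(g\phi;C)\le d(g\phi,Z)\le1/(2\kappa)$. The induction hypothesis, with $C$ in place of $P$, gives $e_{t-1}(g\phi;U)\le1/2$. But this quantity equals 1, which proves the claim.

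For two such unions $U_1,U_2$, Lemma 2 now gives
$$e_s(\phi;U_1\cup U_2)\le(2\kappa)^{O(1)}\big(e_s(\phi;U_1)+e_s(\phi;U_2)+\theta\big).$$
It also gives $e_s(\phi;P\cup A_j)\le(2/\gamma)^{O(1)}\theta$. At most $n$ of the $A_j$ are needed to form their union. Merging these in pairs for $\lceil\log_2n\rceil$ rounds proves the bound. $\square$

## 3 SMALL LABELED SETS

For a pure state, let $\Gamma(A)$ be the von Neumann entropy of $A$ in nats. This function is symmetric and submodular on subsets of $V\cup\{O\}$ (Lieb and Ruskai, 1973). A *flat state* of a subspace $K\subseteq H_A$ with orthonormal basis $w_1,\dots,w_s$ is
$$s^{-1/2}\sum_iw_i\otimes|i\rangle_O,$$
with the qubits outside $A$ set to zero.

The next lemma supplies the greedy step. It is a robust form of Shearer's entropy inequality, and its proof uses the polarization process of Arıkan (2009).

**Lemma 3.** *There are a constant $\beta>0$ and $\zeta=(\log n)^{-O(1)}$ with the following property. Let $\phi$ be a flat state of an $s$-dimensional subspace of $H_A$, where $2\le s\le r$. Let $\mathcal C$ be a nonempty family of subsets of $A$, each with $e_{s-1}(\phi;C)\le\zeta$. Then some $v\in A$ is missing from at least a $\beta$ fraction of $\mathcal C$.*

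*Proof.* Put $x_0=20r\ln r$ and $\beta=2^{-x_0}$. Choose $\ell=O(\log\log n)$ with $(11/12)^\ell\le1/(2\log_2n)$. Let $R$ be the rank in Corollary 1 for depth $\ell+1$ and error $\zeta$. Define a truncated entropy
$$\tilde\Gamma(C)\triangleq-\sum_{i\le R^4}\sigma_i(\phi;C)^2\ln\sigma_i(\phi;C)^2.$$

Let $C,C'$ be formulas of depth at most $\ell$ in members of $\mathcal C$. Project each of the four regions they determine onto its first $R$ Schmidt vectors, and normalize. By Corollary 1 this moves $\phi$ by $O(4^\ell\zeta)$. The new state has rank at most $R^4$ across every union of regions.

The spectrum across each such union moves by at most $t=O(4^\ell\zeta)$ in $\ell_1$ norm. By Fannes' inequality, $\tilde\Gamma$ is within $\xi=t\ln(R^4/t)$ of the entropy of the new state there. Submodularity gives
$$\tilde\Gamma(C\cup C')+\tilde\Gamma(C\cap C')\le\tilde\Gamma(C)+\tilde\Gamma(C')+4\xi.\tag{2}$$
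Similarly $\tilde\Gamma(C)\le\ln(s-1)+\xi$ for $C\in\mathcal C$. Since $4^\ell$ is polylogarithmic, we can choose $\zeta=(\log n)^{-O(1)}$ so that $\ell\xi=o(1)$.

Suppose the lemma fails. Let $\nu_0$ be uniform on $\mathcal C$. According to a fair coin, let $\nu_{k+1}$ be the law of either the union or the intersection of two independent samples from $\nu_k$. Set $x_{k+1}=2x_k$ in the first case and $x_{k+1}=x_k-1$ in the second. A sample from $\nu_k$ misses any given $v\in A$ with probability at most $2^{-x_k}$.

While $x_k\ge4$, we have $\mathbb E[1/x_{k+1}\mid x_k]\le(11/12)/x_k$. By optional stopping, the process falls below 4 with probability at most $4/x_0$. By Markov's inequality, it stays at least 4 and ends with $x_\ell<2\log_2n$ with probability at most $1/x_0$. In the remaining case, a sample from $\nu_\ell$ equals $A$ with probability at least $1-1/n$.

We have $\tilde\Gamma(A)=\ln s$ and $\tilde\Gamma\ge0$. Averaging (2) over the coins and samples therefore gives
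$$(1-5/x_0)(1-1/n)\ln s\le\ln(s-1)+(2\ell+1)\xi.$$
This contradicts $\ln s-\ln(s-1)\ge1/r$. $\square$

**Theorem 4.** *Every subspace $W\subseteq H_A$ of dimension at most $r$ has a set $L\subseteq A$ with $|L|\le(\log n)^{O(1)}$ and $\Psi_W(L)\ge1/\mathrm{qp}(n)$.*

*Proof.* We induct on $m=\dim W$. For $m\le1$ take $L=\emptyset$. For larger $m$, let $\kappa=\mathrm{qp}(n)$ be the factor in Theorem 3 for the labeled sets already obtained in dimensions below $m$. Put $\gamma=\zeta/(4\kappa)$.

Call $C\subseteq A$ *bad* if $\mu_W(C)<\gamma$, and fix subspaces $K,Z$ showing this. Give $C$ a type consisting of:

- the dimension $s=\dim K$, which is at least 2;
- a point $\phi$ within $\gamma$ of a flat state of $K$, taken from a fixed $\gamma$-net of the flat states of $s$-dimensional subspaces of $W$;
- the labeled set for $Z$ given by the induction hypothesis.

The flat states lie in a space of real dimension at most $2r^2$, so there are $\mathrm{qp}(n)$ types.

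Let $\hat C$ be the union of the bad sets of one type. Each of them has $d(\phi,Z)\le2\gamma$, and each contains their common labeled set. Apply Theorem 3 with one of them as $P$. This gives $e_{s-1}(\phi;\hat C)\le2\kappa\gamma=\zeta/2$.

Now group the types by $s$ and by the nearest point to $\phi$ in a $\zeta/2$-net of flat states. There are only $(\log n)^{O(1)}$ groups. Lemma 3 applies to every nonempty subfamily of the sets $\hat C$ in one group.

For each group, repeatedly add to $L$ the element missing from the most sets $\hat C$ that still contain $L$. Each step removes a $\beta$ fraction of these sets, so $(\log n)^{O(1)}$ steps remove all of them. At the end no bad set contains $L$, so $\Psi_W(L)\ge\gamma$. $\square$

We cannot evaluate $\Psi_W$ efficiently, and Theorem 4 is used only in the analysis. The algorithm uses a sufficient condition, which is the monogamy argument behind squashed entanglement (Christandl and Winter, 2004). Write
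$$I(O:B\mid E)\triangleq\Gamma(OE)+\Gamma(BE)-\Gamma(E)-\Gamma(OBE),$$
and put $\alpha=1/r^2$ and $c=\lceil4r^2\ln r\rceil$.

**Lemma 4.** *Consider a flat state of a subspace $W\subseteq H_U$ of dimension at most $r$.*

1. *If $B,E\subseteq U$ are disjoint and $I(O:B\mid E)\le\alpha$, then $\Psi_W(U\setminus B)\ge1/n$.*
2. *For disjoint $B_1,B_2,\ldots\subseteq U$, all but at most $c$ indices $j$ satisfy $I(O:B_j\mid B_1\cdots B_{j-1})\le\alpha/2$.*

*Proof.* The terms in part 2 are non-negative and, by the chain rule, sum to at most $2\ln r$. This proves part 2.

For part 1, suppose $C,K,Z$ show that $\Psi_W(U\setminus B)<1/n$. Let $s=\dim K\ge2$ and $B'=U\setminus C\subseteq B$. Submodularity gives $I(O:B'\mid E)\le\alpha$. A measurement on $O$ produces a flat state of $K$ with probability at least $1/r$, and it does not increase this conditional mutual information on average. Hence $I(O:B'\mid E)\le1/r$ in the flat state of $K$.

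In that state, with $F=U\setminus(B'\cup E)$, symmetry and submodularity give
$$\begin{aligned}I(O:B'\mid E)&=[\Gamma(OE)-\Gamma(OB'E)]+[\Gamma(OF)-\Gamma(OB'F)]\\&\ge2[\Gamma(O)-\Gamma(OB')]=2[\ln s-\Gamma(C)].\end{aligned}$$
The state on $C$ has weight at most $n^{-2}$ outside $Z$ and dimension at most $2^n$, so $\Gamma(C)\le\ln(s-1)+o(1)$. Thus $I(O:B'\mid E)\ge2/r-o(1)$, a contradiction. $\square$

## 4 LEARNING RESULTS

### 4.1 MEASURING A SET

Call a set *$(k,\theta)$-ordered* if it comes with an ordering in which every prefix is a Boolean formula with at most $k$ leaves, each leaf being a set with $e_r\le\theta$. We always have $k=O(\log n)$. The following is the sequential tomography of Cramer et al. (2010) in the form we need.

**Lemma 5.** *Let $U$ be the union of $O(1)$ disjoint $(k,\theta)$-ordered pieces, and let $1\le s\le r$. In time $\mathrm{qp}(n)\,\theta^{-O(1)}$, with failure probability $2^{-n}$, we can compute a subspace $W\subseteq H_U$ of dimension at most $s$ with*
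$$d(\psi,W)\le e_s(U)+n\theta.$$
*We can also estimate $d(\psi,W)$ to within $\theta$, and evaluate entropies of a flat state of $W$ on unions of pieces and $O$. If there is one piece, $W$ is given by a basis of matrix product states.*

*Proof.* A formula with $k$ leaves is equivalent to one of depth $O(\log k)$ (Spira, 1971). By Corollary 1, every prefix has $e_R\le\theta'$, where $\theta'=(\log n)^{O(1)}\theta$ and $R\le\mathrm{qp}(n)/\theta$. The bound on $R$ uses $x^a\le a^ae^x$.

For each piece, we maintain a projector $\Pi_i$ of rank at most $R$ on its first $i$ qubits, and a sequential circuit compressing its range. The vector $\Pi_i\psi$ has $e_R\le\theta'$ across the next prefix. Its reduced state on that prefix lies in a known space of dimension at most $2R$. Estimate this subnormalized state to trace norm error $\theta'^2$, and let $\Pi_{i+1}$ project onto the leading $R$ eigenvectors. Each step loses squared norm at most $3\theta'^2$, so all steps together move $\psi$ by $O(\sqrt n\,\theta')$.

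The compressed pieces have joint dimension $R^{O(1)}$. Estimate their subnormalized joint state to trace norm error $\theta^2$, and let $W$ be spanned by the leading $s$ eigenvectors. This gives the bound on $d(\psi,W)$ and determines $d(\psi,W)^2$ to within $\theta^2$. The entropies can be computed in the compressed space. $\square$

### 4.2 SHRINKING A FAMILY

Put $p=2c+1$. Given sets $A_1,\dots,A_p$ and $J\subseteq[p]$, define
$$T=\bigcap_iA_i,\qquad B_j=\Big(\bigcap_{i\ne j}A_i\Big)\setminus A_j,\qquad U_J=T\cup\bigcup_{j\in J}B_j.\tag{3}$$
The sets $T,B_1,\dots,B_p$ are disjoint, and $U_J\setminus B_j\subseteq A_j$.

**Lemma 6.** *There is $Q_1=\mathrm{qp}(n)$ such that, for $0<\delta<1/Q_1$, the sets with $e_r\le\delta$ fall into $\mathrm{qp}(n)$ classes with the following property. For any $A_1,\dots,A_p$ in one class, some $J$ with $|J|\ge c+1$ has $e_r(U_J)\le Q_1\delta$.*

*Proof.* We first define the classes. Let $G=\mathrm{qp}(n)$ be chosen below, and put $\theta_m=(2G)^{r-m}\delta$. We take $Q_1\ge(2G)^r$, so $\theta_0<1$.

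For a set $A$, let $m\le r$ be the largest index with $\sigma_m(A)\ge G\theta_m$. Downward induction using $e_{i-1}\le e_i+\sigma_i$ gives $e_m(A)\le\theta_m$. It also shows that $m\ge1$ exists, since $e_0(A)=1$. Apply Theorem 4 to the spans of the first $m$ Schmidt vectors on $A$ and on $V\setminus A$. The class of $A$ consists of $m$ and the two labeled sets $L,L'$.

Fix $A_1,\dots,A_p$ in one class. Put $\theta=\theta_m$, $S_j=T\cup B_j$ and $f_s(\cdot)=e_s(\cdot)+\theta$. By Lemma 2, taking a union with $A_i$ multiplies $f_s$ by at most $\mathrm{qp}(n)$ for any set containing $L$. By complementation, so does intersecting with $A_i$ for any set avoiding $L'$.

Every intersection of some of the $A_i$ contains $L$ and avoids $L'$. So for each $s\le r$, the values of $f_s$ on $T$, the $S_j$ and the $A_i$ agree up to a factor $\Lambda=\mathrm{qp}(n)$, which does not depend on $G$. In particular, on $T$ and the $S_j$,
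$$e_m\le2\Lambda\theta,\qquad f_{m-1}\ge G\theta/\Lambda.$$

Let $W'$ be spanned by the first $m$ Schmidt vectors on $V\setminus T$. By Lemma 4, the set $J$ of indices with $\Psi_{W'}(V\setminus S_j)\ge1/n$ has size at least $c+1$. Let $\kappa=n^{O(1)}$ be the corresponding factor in Lemma 2, and set
$$\gamma=\tfrac12(16r\kappa\Lambda)^{-r},\qquad G=24\kappa\Lambda^2/\gamma.$$

Fix $j\in J$. Obtain $\chi$ by projecting $\psi$ onto its first $m$ Schmidt vectors both on $T$ and on $V\setminus S_j$. Then $\|\chi-\psi\|\le4\Lambda\theta$, and $\chi$ has rank at most $m$ across $T$ and $S_j$. On these two cuts, for $i\le m$, the value $e_{i-1}(\chi;\cdot)$ is within a factor 2 of $f_{i-1}$ and within a factor $\sqrt r$ of $\sigma_i(\chi;\cdot)$. Both ranks thus equal $m$, and
$$\sigma_i(\chi;S_j)\le4\sqrt r\,\Lambda\,\sigma_i(\chi;T),\qquad\sigma_m(\chi;T)\ge G\theta/(2\Lambda).\tag{4}$$

Let $W_j$ be the support of $\chi$ on $S_j$. We claim $\mu_{W_j}(T)\ge\gamma$. Suppose $K$ and $Z$ violate this, with $\dim K=s$. Let $g=I-(1-\gamma)\Pi_Z$ act on $T$, and write $v=\sigma_1\cdots\sigma_m$.

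The operator $g$ is a contraction with $g\succeq\gamma I$. It fixes a subspace of codimension at most $s-1$, and it maps unit vectors of $K$ to vectors of norm at most $2\gamma$. Hence
$$v(g\chi;T)\ge\gamma^{s-1}v(\chi;T),\qquad v(g\chi;S_j)\le(2\gamma)^sv(\chi;S_j).\tag{5}$$

Since $d(g\chi,W')\le6\Lambda\theta$, Lemma 2 applied to the complements gives, for $i\le m$,
$$e_{i-1}(g\chi;T)\le\kappa\big(e_{i-1}(g\chi;S_j)+6\Lambda\theta\big).$$
The left side is at least $\gamma G\theta/(2\Lambda)=12\kappa\Lambda\theta$. So $\sigma_i(g\chi;T)\le2\sqrt r\,\kappa\,\sigma_i(g\chi;S_j)$. Multiplying over $i$ and using (4) and (5) yields $1\le\gamma(16r\kappa\Lambda)^r$. This contradiction proves the claim.

Finally, start from $T$ and add the sets $B_j$, $j\in J$, one at a time. Before $B_j$ is added, the current set meets $S_j$ exactly in $T$. Also $d(\psi,W_j)\le4\Lambda\theta$. At most $p$ applications of Lemma 2 give $e_m(U_J)\le\mathrm{qp}(n)\,\theta\le\mathrm{qp}(n)\,\delta$. $\square$

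Algorithm 1 searches for these configurations without knowing the classes. Its entropy test only has to pass for values at most $\alpha/2$ and fail for values above $\alpha$.

**Algorithm 1** Shrink$(\mathcal A,\delta)$

---

1. For every $(A_1,\dots,A_p)\in\mathcal A^p$ and $J\subseteq[p]$:
   - Apply Lemma 5 to $U_J$, with the pieces in (3), $s=r$ and $\theta=\delta$, obtaining $W$.
   - If the estimate of $d(\psi,W)$ exceeds $(Q_1+2n)\delta$, skip this choice.
   - For each $j\in J$, test $I(O:B_j\mid\bigcup_{i\in J,\,i<j}B_i)$ in a flat state of $W$. If it passes, record the *rule* $(U_J\setminus B_j)\to U_J$.
2. Let $\mathrm{cl}(A)$ be the union of $A$ with every $U$ that has a rule $X\to U$ with $X\subseteq A$.
3. Join distinct $A,A'\in\mathcal A$ if $A'\subseteq\mathrm{cl}(A)$ and $A\subseteq\mathrm{cl}(A')$. Choose a maximal independent set of *centers*.
4. Assign each $A$ to a center $A_0$ equal or adjacent to it. Return $A^+$, the union of $\mathrm{cl}(A')$ over $A'=A_0$ and all neighbors $A'$ of $A_0$.

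---

Each piece in step 1 lies in $A_1$ or $A_2$ and inherits its ordering, at the cost of $p$ more leaves.

To count the centers we use a result on partial functions $h:V\to\{0,1,*\}$. A family of these *shatters* a set if it realizes every $\{0,1\}$ pattern on that set.

**Theorem 5** (Alon et al. (2021))**.** *If a family of partial functions on $n$ points shatters no set of size $p$, then there are $n^{O(p\log n)}$ total functions such that each partial function agrees with one of them wherever it is not $*$.*

**Lemma 7.** *There is $Q_2=\mathrm{qp}(n)$, with $Q_2\ge Q_1$, such that the following holds. Let $\delta<1/Q_1$, and let $\mathcal A$ consist of $(k,\delta)$-ordered sets with $e_r\le\delta$. If all calls to Lemma 5 succeed, Algorithm 1 returns sets $A^+\supseteq A$ with these properties.*

1. *There are at most $\mathrm{qp}(n)$ distinct sets $A^+$, whatever the size of $\mathcal A$.*
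2. *If $\mathcal F\subseteq\mathcal A$ and $e_r(\bigcup_{A\in\mathcal F}A)\le\delta$, then $e_r(\bigcup_{A\in\mathcal F}A^+)\le Q_2\delta$.*
3. *Each $A^+$ is $(k+3,Q_2\delta)$-ordered.*

*Proof.* Let $h_A$ be 1 on $A$, 0 outside $\mathrm{cl}(A)$, and $*$ elsewhere. Suppose the functions from one class of Lemma 6 shatter $z_1,\dots,z_p$. Then there are $A_j$ in the class with $z_j\notin\mathrm{cl}(A_j)$ and $z_i\in A_j$ for all $i\ne j$. Thus $z_j\in B_j$.

The set $J$ from Lemma 6 is not skipped, and by Lemma 4 some $j\in J$ passes the test. Since $U_J\setminus B_j\subseteq A_j$, we get $z_j\in\mathrm{cl}(A_j)$, a contradiction.

Theorem 5 therefore applies to each class. If $h_A$ and $h_{A'}$ agree with the same total function, then $A'\subseteq\mathrm{cl}(A)$ and $A\subseteq\mathrm{cl}(A')$. So the graph in step 3 is covered by $\mathrm{qp}(n)$ cliques. Each clique contains at most one center, which proves part 1.

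By Lemma 4, every rule $X\to U$ comes with a subspace $W$ satisfying $\Psi_W(X)\ge1/n$ and $d(\psi,W)\le\mathrm{qp}(n)\,\delta$. Suppose $e_r(P)\le\mathrm{qp}(n)\,\delta$. By Theorem 3, a bound of this form still holds after adding to $P$ the right sides of any collection of rules whose left sides lie in $P$.

For part 2 we do this three times, starting from $\bigcup_{A\in\mathcal F}A$. First add $\mathrm{cl}(A)$ for each $A\in\mathcal F$, after which the set contains their centers. Next add the closures of those centers, after which it contains their neighbors. Last add the closures of the neighbors. The result is $\bigcup_{A\in\mathcal F}A^+$.

For part 3, build $A^+$ from its center one rule at a time, using the rules of the center first. The same argument shows that every intermediate set $P$ has $e_r(P)\le Q_2\delta$. List the center in its own order. Each added set $U$ lies in $A_1\cup A_2$ for the tuple that produced it, so list its new elements in the order of $A_1$ and then of $A_2$. Every new prefix has the form $P\cup(U\cap A_1')$ or $P\cup(U\cap(A_1\cup A_2'))$, where $A_i'$ is a prefix of $A_i$. $\square$

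### 4.3 THE LEARNER

Algorithm 2 alternates merging with shrinking. A similar pattern is used for subspaces on a known chain by Arad et al. (2017). The number of rounds $h=O(\log n)$ is fixed in the proof.

**Algorithm 2** Learn $\psi$

---

1. Set $\mathcal A\leftarrow\{\{v\}:v\in V\}$, $Q\leftarrow(n+3)Q_2$ and $\delta\leftarrow\epsilon/(nQ^{h+1})$.
2. Repeat $h$ times:
   - For all $A,A'\in\mathcal A$, order $A\cup A'$ by listing $A$ first, and apply Lemma 5 with $s=r$ and $\theta=\delta$.
   - Let $\mathcal A'$ contain the unions whose estimated distance is at most $(n+2)\delta$.
   - Set $\mathcal A\leftarrow\mathrm{Shrink}(\mathcal A',(n+3)\delta)$ and $\delta\leftarrow Q\delta$.
3. Apply Lemma 5 to $V\in\mathcal A$ with $s=1$ and $\theta=\delta$. Return a unit vector of $W$.

---

*Proof of Theorem 2.* An MPS is a tree tensor network on a caterpillar, so we treat trees. We may assume the tree has $O(n)$ vertices.

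Split the hidden tree recursively into connected parts, until each holds at most one qubit. If a part has at most two outgoing edges, delete a centroid vertex. This halves the size and leaves parts with at most three outgoing edges. If a part has three outgoing edges, delete the vertex where the paths between them meet. This leaves parts with at most two. When a deletion leaves three parts, any two of them together with the deleted vertex have at most three outgoing edges.

We obtain partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V$, for a known $h=O(\log n)$, running from the singletons to $\{V\}$. Each block is a union of at most two blocks of the preceding partition and has Schmidt rank at most $D^3=r$.

After $i$ rounds, we claim that every member of $\mathcal A$ has $e_r\le\delta$ and is $(4i+1,\delta)$-ordered. We also claim there are sets $A_I\in\mathcal A$ with $A_I\supseteq I$, for $I\in\mathcal P_i$, such that
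$$e_r\Big(\bigcup_{I\in\mathcal P_i,\ I\subseteq B}A_I\Big)\le\delta\quad\text{for every block }B\text{ of }\mathcal P_i,\dots,\mathcal P_h.\tag{6}$$

Both claims hold for $i=0$. Consider the next round. Every member of $\mathcal A'$ has $e_r\le(n+3)\delta$, so Lemma 7 applies and gives the first claim. If $I=I_1\cup I_2$ is a block of $\mathcal P_{i+1}$, then (6) and Lemma 5 show that $A_{I_1}\cup A_{I_2}$ is accepted into $\mathcal A'$. Set $A_I=(A_{I_1}\cup A_{I_2})^+$. Part 2 of Lemma 7 gives (6) for the new value of $\delta$.

After $h$ rounds, $V\in\mathcal A$. Since $e_1(V)=0$, step 3 gives $d(\psi,W)\le n\delta\le\epsilon$, which is the required fidelity.

Every family has size $\mathrm{qp}(n)$, and $1/\delta\le\mathrm{qp}(n)/\epsilon$ throughout. So there are $\mathrm{qp}(n)$ calls to Lemma 5, and they all succeed with probability $1-o(1)$. The total time is $\mathrm{qp}(n)\,\epsilon^{-O(1)}$. $\square$

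## 5 NEGATIVE RESULTS

A simpler plan would be to look for an ordering whose prefixes have small entropy. Such an ordering can be useless for learning.

**Theorem 6.** *For $n=k(2k+1)$ there are an MPS $\psi$ of bond dimension 4 and a second ordering with the following properties. Every prefix of the second ordering has $\Gamma\le3$. Every unit MPS $\hat\psi$ in that ordering with $|\langle\hat\psi,\psi\rangle|\ge1/2$ has bond dimension at least $2^k/(4k)$.*

*Proof.* Use $k$ blocks, each with one flag qubit and $k$ pairs of qubits. Let $\psi_j$ have flag 1 and $k$ Bell pairs in block $j$, and zeros elsewhere. Put $\psi=k^{-1/2}\sum_j\psi_j$. Across a cut inside block $j$, the terms other than $\psi_j$ have total rank at most 2. Listing each pair consecutively therefore gives bond dimension 4.

For the second ordering, list within each block the first halves of all pairs before the second halves. Every prefix has $e_2^2\le1/k$ and rank at most $2^k+2$. Its entropy is at most $2\ln2+\ln(2^k+2)/k\le3$.

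Each $\psi_j$ is maximally entangled, with rank $2^k$, across one prefix of this ordering. An MPS of bond dimension $R$ thus has overlap at most $\sqrt{R2^{-k}}$ with each $\psi_j$, and at most $\sqrt{kR2^{-k}}$ with $\psi$. $\square$

The labeled sets in Theorem 4 must also grow with $r$. Let $W$ be spanned by the strings of weight at most one on $r-1$ qubits. If $C$ omits a qubit, then two of these strings agree on $C$, and $\mu_W(C)=0$. So all $r-1$ qubits must be labeled.

## 6 OPEN PROBLEMS

Theorem 2 shows that hidden geometry costs at most a quasi-polynomial factor at constant bond dimension. It does not give polynomial time, and the number of copies it uses is also quasi-polynomial. We do not know whether polynomial time is possible. The exponent $C$ is large, and we make no claim that the algorithm is practical.

The exponent also grows with $D$, so the result says nothing when $D$ is polynomial in $n$. The last example of Section 5 suggests that this case needs something other than small labeled sets.

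Finally, we assume that $\psi$ is pure and lies in the class. Agnostic learning with unknown geometry remains open.
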